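# One Generic Actuator and One Noisy Pressure Tap Approximately Measure and Control Periodic Navier–Stokes Flows

Claude

*Autonomous unpublished manuscript*

Learning controllers can reduce turbulent loads with one flap command and a few sensors, but their guarantees rest on assumed input–output models. This article asks what such limited hardware can achieve for the Navier–Stokes equations themselves. The setting is a periodic box in two or three dimensions, at any known positive viscosity. The input is one scalar multiplying a fixed, Baire-generic continuous force profile supported in an arbitrarily small ball. The output is one locally averaged pressure. The initial flow, a persistent gust force and the sensor noise are unknown and arbitrarily large, subject to known bounds on their size and regularity. I prove that output feedback can reconstruct the entire velocity field and steer it to any target, with any $L^2$ accuracy and in arbitrarily short time. Repeating the procedure makes every Leray–Hopf solution approximately follow any uniformly continuous reference with precompact range, outside an arbitrarily small fraction of time. Such exceptional times cannot be avoided in general. The inputs are bounded but may be very large, and no rates are obtained.

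---

A turbulent flow has infinitely many degrees of freedom, while a wing carries only a few actuators and sensors. Lale et al. [1] showed in a wind tunnel that their learning controller, FALCON, reduces lift fluctuations using one flap command and a short history of pressure and load measurements. Their analysis assumes a stable finite-order input–output model and a stabilizing planner. It leaves open what the equations of fluid motion allow. Can a short, noisy pressure record reveal the flow? Can one command counteract gusts that act everywhere?

Controllability theory treats the case in which the state and the forcing are known. Navier–Stokes flows can be steered by arbitrary forces in a small region [2], or by finitely many Fourier modes [3, 4]. Agrachev [5] asked whether finitely many localized profiles suffice. After progress in [6], this was answered positively on the torus in [7]. Recent work also treats no-slip walls and forces with a single component, whose amplitude is a free function of space and time [8–10].

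On the feedback side, finite-dimensional local stabilization is classical [11]. The closest work on minimal hardware is [12], which studies the optimal numbers of actuators and outputs for semiglobal stabilization in three dimensions. For estimation, the classical results on determining nodes and data assimilation use sensor counts that grow with the Reynolds number [13, 14].

This article treats sensing and control together, under persistent uncertainty. On the torus, one generic localized actuator and one pressure tap achieve any prescribed accuracy for all but a prescribed fraction of time. Neither the gust nor the noise has to be small, and the reference need not solve the equations. To my knowledge, no earlier result gives such a guarantee.

## Results

### Whole-field measurement and steering with one input and one output

The controller knows the viscosity, the actuator profile and the tap. It also knows $H^4$ bounds on the initial flow and the gust, and a Hölder bound on the integrated noise. It first stirs the fluid in a fixed pattern, samples the tap finitely many times, and undoes the stirring. These samples determine the whole initial velocity field to any prescribed $L^2$ accuracy.

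A second input, selected from a finite list, then moves the flow close to any prescribed continuous function of its initial value (Theorem 3). One input and one output thus approximately reproduce full-state sensing and actuation. The same generic profile works at every viscosity.

### Sustained tracking under unknown gusts

Between corrections the controller applies no input, and viscosity restores the regularity needed for the next measurement. The cycle can therefore run forever, also for three-dimensional weak solutions. From a known $H^1$ ball of initial flows, it tracks any uniformly continuous reference with precompact range. The error is at most $\varepsilon$ outside a fraction $\varepsilon$ of every unit time interval (Theorem 4). No localized actuator can remove the exceptional times in general (Proposition 5).

### Two mechanisms

The first mechanism lets one profile act as many. A generic continuous profile contains faint, rapidly oscillating patterns at many scales. A pulse of the right duration leaves one pattern behind as a packet of waves. As the waves decay, their Reynolds stress delivers a prescribed impulse. The stress of the coarse profile is cancelled in the process.

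The second mechanism lets one tap act as many. Pressure is quadratic in velocity. Under a stirring flow $\lambda e$, the pressure of $\lambda e+v$ contains a term linear in the unknown flow $v$ and of size $\lambda$. Over a time $1/\lambda$, this term contributes an amount of order one, while gust and noise contribute almost nothing. Proposition 12 shows that the resulting linear measurements determine $v$.

Several tools are borrowed:

- The fast Euler scaling and transport through the control region come from Coron's return method [2].
- The quadratic directions in Lemma 8 are those of Agrachev and Sarychev [3].
- Alternating observation and steering is in the spirit of [15].
- The decomposition of stresses into Beltrami waves is due to De Lellis and Székelyhidi [16]. Stresses prescribed modulo the identity are also used for control in [10].
- Comparing Leray solutions with an asymptotic expansion follows [17].

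## Discussion

In this model, neither the number of channels nor the noise level limits the accuracy attainable at most times. A short pressure history can stand in for the flow state, as hypothesized in [1], provided the flow is probed strongly enough. Any obstruction to this kind of tracking must involve further constraints, such as amplitude, bandwidth or actuator shape.

The results are existence statements, and they give no guarantee for FALCON itself. The actuator is a body force with a continuous, non-explicit profile, and there are no walls. The viscosity must be known. The input amplitude and sampling rate are finite but are not estimated, and the flow is very energetic during the exceptional times. I do not claim global regularity in three dimensions, or that the tap is necessary for tracking. Smooth actuators, solid walls and prescribed amplitude limits remain to be treated.

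## Methods

### Overview

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\in\{2,3\}$. Let $H$ be the space of divergence-free, mean-zero $L^2$ vector fields, with norm $\|\cdot\|$. Write $\|\cdot\|_m$ for the $H^m$ norm, and $P$ for the Leray projector, which preserves means. The set
$$K_M=\{u\in H:\|u\|_4\le M\}$$
is compact in $H$. The plant is
$$\partial_tu+\operatorname{div}(u\otimes u)-\nu\Delta u+\nabla p=f+\eta(t)g,\qquad \operatorname{div}u=0,\qquad u(0)=u_0\in H. \tag{1}$$
Here $\eta$ is the scalar input, $g$ is the actuator profile, $f$ is the gust, and $p$ has mean zero. The controller observes the integrated, noisy pressure
$$Y(t)=\int_0^t\!\!\int_{\mathbb T}\chi p\,dx\,ds+n(t).$$

**Assumption 1.** The set $\mathcal O$ is an open ball of radius less than $1/4$. The profile $g$ belongs to the Banach space $X$, the uniform closure of the smooth divergence-free fields compactly supported in $\mathcal O$. The tap $\chi$ is smooth and nonnegative, has integral one, and vanishes on some nonempty open subset of $\mathcal O$.

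**Assumption 2.** For a known $M\ge1$, the gust is measurable with $f(t)\in K_M$, and $|n(t)-n(s)|\le M|t-s|^{1/3}$ whenever $|t-s|\le1$.

Assumption 2 covers every pressure error bounded by $M$. For large $M$, it also covers white noise on a given finite horizon, with probability arbitrarily close to one.

Let $-\Delta\psi=\chi-1$. Taking the divergence of (1) gives
$$\int\chi p=Q(u,u),\qquad Q(v,w)=\int v\cdot(\nabla^2\psi)w. \tag{2}$$

A *Leray–Hopf solution* is a weakly continuous weak solution in $L^\infty_{\rm loc}H\cap L^2_{\rm loc}H^1$ that satisfies the energy inequality on $[s,t]$ for all $t>s$, for $s=0$ and almost every $s>0$. Such an $s$ is called a *restart time*. The controllers below choose an open-loop input on each of a sequence of intervals, so closed-loop solutions exist by concatenation. Uniqueness is not needed.

### Control algorithm

**Algorithm 1.** Wait for one period. Then repeat the following in each period.

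1. **Probe.** Apply a fixed input and record finitely many increments of $Y$.
2. **Estimate.** Select the best-fitting flow from a fixed finite list.
3. **Correct.** Apply the stored input for that flow and the current target.
4. **Coast.** Set $\eta=0$ until the period ends.

### Estimation and performance guarantees

**Theorem 3.** There is a dense $G_\delta$ set $\mathcal G\subset X$, depending only on $\mathcal O$, with the following property. Let $g\in\mathcal G$, let $\chi$ satisfy Assumption 1, and let $\nu,\varepsilon>0$ and $M\ge1$. Let $\Xi:K_M\to H$ be continuous in $L^2$.

Then there are $T\in(0,\varepsilon)$ and a causal controller that samples $Y$ finitely often, applies one of finitely many bounded inputs supported in $[0,T]$, and reports an estimate $\hat u$. For every $u_0\in K_M$ and all $f,n$ satisfying Assumption 2, every closed-loop Leray–Hopf solution obeys
$$\|\hat u-u_0\|\le\varepsilon,\qquad \|u(t)-\Xi(u_0)\|\le\varepsilon\quad\text{for }T\le t\le2T.$$

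Taking $\Xi$ to be the identity gives a measurement that approximately restores the flow. Taking it constant gives steering.

**Theorem 4.** Let $g,\chi,\nu,\varepsilon,M$ be as in Theorem 3. Let $u^\star:[0,\infty)\to H$ be uniformly continuous with precompact range. There is a causal controller with uniformly bounded input such that, whenever $\|u_0\|_1\le M$ and Assumption 2 holds, every closed-loop Leray–Hopf solution satisfies
$$\big|\{t\in[j,j+1]:\|u(t)-u^\star(t)\|>\varepsilon\}\big|\le\varepsilon\qquad\text{for all }j\ge0.$$

**Proposition 5.** For each $\nu$ and $M$ there are a steady gust in $K_M$ and $\varepsilon_0>0$ with the following property. No force supported in $\overline{\mathcal O}$ keeps $\|u(t)\|\le\varepsilon_0$ throughout a time interval of length one.

The proofs follow in the Supplementary Material.

## Supplementary Material

The substitution $u(x,t)=\nu\tilde u(x,\nu t)$ changes the bounds and time scales but leaves $g$ and $\chi$ fixed. So take $\nu=1$. Write
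$$B(v)=P\operatorname{div}(v\otimes v),\qquad L_ev=P(e\cdot\nabla v+v\cdot\nabla e),\qquad \Omega[\alpha]_{ij}=\partial_j\alpha_i-\partial_i\alpha_j.$$
Then $\Omega[P\alpha]=\Omega[\alpha]$. For divergence-free fields, $B(e)=P(\Omega[e]e)$ and $L_ev=P(\Omega[v]e+\Omega[e]v)$.

I use the standard local theory for the Euler and Navier–Stokes equations [18, 19]. This includes the following estimates, for divergence-free $v$ and smooth divergence-free $e$:
$$|\langle L_ev,v\rangle_{H^m}|\le C_{e,m}\|v\|_m^2\quad(m\ge0),\qquad |\langle B(v),v\rangle_{H^4}|\le C\|v\|_4^3. \tag{3}$$

### A. Maneuvers

Let $U$ be a Lipschitz path in $H$ that is bounded in $H^3$. Its residual is
$$\rho=\partial_tU+B(U)-\Delta U-f-\eta g.$$
Let $u$ be a Leray–Hopf solution, $r=u-U$, and $s$ a restart time. Combining the energy inequality with the weak formulation tested against $U$ gives
$$\tfrac12\|r(t)\|^2+\int_s^t\|\nabla r\|^2\le\tfrac12\|r(s)\|^2+\int_s^t\big(\|\nabla U\|_\infty\|r\|^2+\|\rho\|\|r\|\big). \tag{4}$$

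A *maneuver of level $M$* consists of a duration $T$, a bounded input $\eta$, and a family of such paths, uniformly bounded in $H^3$. There is one *nominal path* for each $u_0\in K_M$ and each gust with values in $K_M$, and it starts at $u_0$. The paths may depend on $u_0$ and $f$, but the input may not. Define
$$\text{gain}=\sup_{u_0,f}\exp\int_0^T\|\nabla U\|_\infty,\qquad \text{cost}=\sup_{u_0,f}\int_0^T\|\rho(t)\|\exp\Big(\int_t^T\|\nabla U\|_\infty\Big)dt.$$
Gronwall's inequality applied to (4) yields
$$\sup_{t\le T}\|u(t)-U(t)\|\le\text{cost}. \tag{5}$$
This estimate holds path by path, so it remains valid when later pieces of a maneuver are chosen by feedback.

A map $S$ of $H\cap H^4$, bounded on bounded sets, is *realizable* if at every level there are maneuvers of arbitrarily small cost and duration with $U(T)=Su_0$. Let $\mathcal C$ be the set of smooth $e\in H$ for which the translation $u\mapsto u+e$ is realizable. Let $\mathcal L=\{e:\mathbb Re\subset\mathcal C\}$.

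**Lemma 6.**

(a) Compositions of realizable maps are realizable. In particular, $\mathcal C$ is closed under addition and $\mathcal L$ is a vector space.

(b) Suppose a maneuver of cost $c$ ends within $\delta$ of $Su_0$ in $L^2$. An arbitrarily short extension ends exactly at $Su_0$, with cost at most $c+\delta+o(1)$. In particular, $\mathcal C$ contains all smooth $L^2$ limits of its elements.

(c) Let $e_\lambda,e'_\lambda\in\mathcal C$ and $T_\lambda\to0$. Call the solution with $\eta=0$ on $[0,T_\lambda]$, starting from $u_0+e_\lambda$, the *flight*. Suppose that at each level the flights are bounded in $H^4$ for each large $\lambda$. Suppose also that their final values plus $e'_\lambda$ tend to $Su_0$ in $L^2$, uniformly in $u_0$ and $f$. Then $S$ is realizable by maneuvers containing such a flight, with $\lambda$ as large as desired.

*Proof.* (a) A concatenation has cost at most $\text{cost}_1\cdot\text{gain}_2+\text{cost}_2$. Choose the second maneuver first, at a level covering the image of $K_M$. Then choose the first.

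(b) Append a straight segment of duration $\theta$ with $\eta=0$. As $\theta\to0$, its gain tends to one and its cost is at most $\delta+o(1)$.

(c) Fix a large $\lambda$. Translate by $e_\lambda$, follow the flight, and translate by $e'_\lambda$ at a level covering all final values of the flight. The flight has zero cost. Choosing the last translation before the first makes the total cost as small as desired. Finish with (b). The endpoint error is repaired last, so no large gain multiplies it. ∎

### B. One generic profile produces every local stress

Let $\mathcal E_0$ be the space of fields $P\operatorname{div}R$, where $R$ is a smooth symmetric matrix field compactly supported in $\mathcal O$.

**Lemma 7.** Let $g_0$ be smooth, divergence-free and compactly supported in $\mathcal O$. Let $R$ be as above, and let $M,\delta>0$. There is $g\in X$ with $\|g-g_0\|_\infty<\delta$ that admits a maneuver of level $M$ ending at $u_0-P\operatorname{div}R$, with cost and duration less than $\delta$.

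*Proof.* **Step 1: waves.** Put $\Pi_k=I-k\otimes k/|k|^2$, and fix a unit vector $\omega$. Consider the matrices $k\otimes k$ for rational unit vectors $k$ not orthogonal to $\omega$. They generate a dense convex subcone of the positive semidefinite cone. Hence $I$ is interior to the cone generated by finitely many of them. The same holds for the $\Pi_k$, by the linear isomorphism $E\mapsto(\operatorname{tr}E)I-E$.

Use compactness of the sphere, a small rational perturbation and a common rescaling. This gives finitely many finite sets $\mathcal K_j\subset2\pi\mathbb Z^d$ and constants $\mu,c_0,r_0>0$ with these properties:

- All the vectors have $|k|^2=\mu$, and no two are parallel.
- For each unit $\omega$, some $j$ has $\min_{k\in\mathcal K_j}|k\cdot\omega|>c_0$.
- For each $j$, every symmetric $E$ with $|E-I|\le r_0$ equals $\sum_{k\in\mathcal K_j}\gamma_k(E)\Pi_k$, with $\gamma_k$ affine and positive.

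If $d=2$, let $\zeta_k=\sqrt2\,k^\perp/|k|$. If $d=3$, let $\zeta_k=\sqrt2(\alpha_k+ik\times\alpha_k/|k|)$, where $\alpha_k\perp k$ is a unit vector.

Every field $W(y)=\operatorname{Re}\sum_k a_k\zeta_ke^{ik\cdot y}$ is divergence-free and satisfies $\Delta W=-\mu W$. Moreover, $W\cdot\nabla W$ is a gradient. Indeed, the vorticity is a multiple of the stream function if $d=2$, and $\operatorname{curl}W=\sqrt\mu\,W$ if $d=3$. With $\langle\cdot\rangle_y$ denoting the mean in $y$,
$$\langle W\otimes W\rangle_y=\sum_k|a_k|^2\Pi_k. \tag{6}$$

**Step 2: the pulse.** Let $\kappa_*=1+\sqrt\mu\|g_0\|_\infty$. Fix a nonzero $\sigma_0\ge0$ in $C_c^\infty(0,1)$ with $\kappa_*\|\sigma_0\|_{L^2}\le1/4$. Put $\sigma(\tau)=\Lambda\sigma_0(\Lambda\tau)$ and $m=\int\sigma^2=\Lambda\|\sigma_0\|_{L^2}^2$. For $|\kappa|\le\kappa_*$, define
$$\partial_\tau A=-(\mu+i\kappa\sigma)A+\sigma',\qquad A(0;\kappa)=0,\qquad \Theta(\kappa)=\int_0^\infty|A|^2d\tau.$$
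As $\Lambda\to\infty$, the function $\Lambda^{-1}A(\theta/\Lambda;\kappa)$ converges, uniformly in $\theta\in[0,1]$ and $\kappa$, to
$$a(\theta)=\sigma_0(\theta)-i\kappa\int_0^\theta\sigma_0(\theta')^2\exp\Big(-i\kappa\int_{\theta'}^\theta\sigma_0\Big)d\theta'.$$
Here $|a-\sigma_0|\le\|\sigma_0\|_{L^2}/4$. The phases are at most $1/4$ in absolute value, so $|a(1)|\ge|\kappa|\|\sigma_0\|_{L^2}^2/2$. After the pulse, $A$ decays at rate $\mu$, so $\Theta\ge|A(1/\Lambda)|^2/(2\mu)$. Consequently, for large $\Lambda$ and every fixed $c>0$,
$$\Theta\ge m/2\ \text{ on }[-\kappa_*,\kappa_*],\qquad \inf_{c\le|\kappa|\le\kappa_*}\Theta(\kappa)/m\to\infty. \tag{7}$$

**Step 3: amplitudes.** Let $\beta>0$ be small. Choose $\varphi\in C_c^\infty(\mathcal O;[0,1])$ equal to one on the supports of $g_0$ and $R$. Choose smooth $\vartheta_j$ with $\sum_j\vartheta_j^2=1$, subordinate to the open cover by the sets
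$$\{|g_0|<\beta\}\cup\Big\{\min_{k\in\mathcal K_j}|k\cdot g_0|>c_0\beta\Big\}.$$
Put $E=R/m-g_0\otimes g_0$ and $w=(|g_0|^2+\beta^2)/r_0$. For large $\Lambda$, $|E|\le r_0w$. For $k\in\mathcal K_j$, define the smooth function
$$b_k=\varphi\,\vartheta_j\left(\frac{m\,w\,\gamma_k(I+E/w)}{\Theta(k\cdot g_0)}\right)^{1/2}.$$
Then
$$m\,g_0\otimes g_0+\sum_kb_k^2\,\Theta(k\cdot g_0)\,\Pi_k=R+\varphi^2mw\,I. \tag{8}$$

Where $|g_0|<\beta$, the first part of (7) gives $|b_k|\le C\beta$, with $C$ independent of $\beta$ and $\Lambda$. Elsewhere, the second part gives $b_k\to0$ uniformly. Fix $\beta$ and then $\Lambda$ so that
$$h(x,y)=\operatorname{Re}\sum_kb_k(x)\zeta_ke^{ik\cdot y}$$
satisfies $\|h\|_\infty<\delta/2$.

**Step 4: the nominal path.** Set
$$W(x,y,\tau)=\operatorname{Re}\sum_kb_k(x)A(\tau;k\cdot g_0(x))\zeta_ke^{ik\cdot y},\qquad U_0=\sigma(\tau)g_0(x)+W.$$
By Step 1 and the equation for $A$, there is $p_0$ of zero $y$-mean with
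$$\partial_\tau U_0+\operatorname{div}_y(U_0\otimes U_0)-\Delta_yU_0+\nabla_yp_0=\sigma'(g_0+h). \tag{9}$$
Both $U_0$ and $p_0$ decay exponentially in $\tau$, together with all their derivatives.

For a profile $V(x,y)$ with zero $y$-mean and $\operatorname{div}_yV=0$, put
$$\Psi_{ij}=\Delta_y^{-1}(\partial_{y_j}V_i-\partial_{y_i}V_j),\qquad V^\sharp_i=\sum_j\partial_{x_j}\Psi_{ij}.$$
For a positive integer $N$, the field $(V+N^{-1}V^\sharp)(x,Nx)$ is the divergence of the antisymmetric matrix $N^{-1}\Psi(x,Nx)$. It therefore lies in $H$. Define
$$g=g_0+(h+N^{-1}h^\sharp)(x,Nx),\qquad \eta(t)=N^3\sigma'(N^2t),$$
$$v(x,\tau)=u_0-P\operatorname{div}\int_0^\tau\langle U_0\otimes U_0\rangle_y\,d\tau',$$
$$U=\big[NU_0+U_1+N^{-1}Z^\sharp\big](x,Nx,N^2t),\qquad U_1=W^\sharp+v+Z,$$
where $Z$ is chosen below.

Expand $\partial_tU+\operatorname{div}(U\otimes U)-\Delta U-\eta g+\nabla(N^2p_0+Np_1)$ in powers of $N$. The coefficient of $N^3$ vanishes by (9). The coefficient of $N^2$ is
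$$\partial_\tau U_1+\operatorname{div}_y(U_0\otimes U_1+U_1\otimes U_0)-\Delta_yU_1+\nabla_yp_1+\operatorname{div}_x(U_0\otimes U_0)-2(\nabla_x\cdot\nabla_y)U_0+\nabla_xp_0-\sigma'h^\sharp.$$
Its $y$-mean is $(I-P)\operatorname{div}_x\langle U_0\otimes U_0\rangle_y$, which $P$ annihilates. The rest vanishes if
$$\partial_\tau Z+\operatorname{div}_y(U_0\otimes Z+Z\otimes U_0)-\Delta_yZ+\nabla_yp_1=f_1-(u_0\cdot\nabla_y)W,\qquad \operatorname{div}_yZ=0.$$
Here $f_1$ collects the remaining terms. It is independent of $u_0$, smooth, and of zero $y$-mean. It decays exponentially in $\tau$ with all its derivatives.

This is a linear Stokes system in $y$, with $x$ as a parameter. Its solution with zero initial value has zero $y$-mean and has the form $Z=Z^0+\sum_iu_{0,i}(x)Z^i$. The $Z^i$ are smooth and independent of $u_0$. They decay exponentially with all their derivatives. This follows from the energy estimate and Poincaré's inequality, applied successively to the differentiated equations, because the lower-order coefficients and sources decay exponentially.

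The remaining terms of the expansion are $O(N)$ in $L^2$, uniformly in $\tau$ and $u_0\in K_M$. They contain at most three derivatives of $u_0$, and $H^4\subset W^{2,\infty}$ controls the products. Thus
$$\|\rho\|\le CN,\qquad \|\nabla U\|_\infty\le CN^2e^{-cN^2t}+C,\qquad U(0)=u_0.$$
With duration $N^{-3/2}$, the gain is $O(1)$ and the cost is $O(N^{-1/2})$. By (6) and (8), the endpoint tends to $u_0-P\operatorname{div}R$ in $L^2$. Take $N$ large and apply Lemma 6(b). ∎

Choose a countable $L^2$-dense subset of $\mathcal E_0$. Fix one of its elements $e$ and positive integers $M,j$. Consider the profiles that admit a level-$M$ maneuver ending at $u_0+e$, with cost and duration less than $1/j$. They form a dense subset of $X$ by Lemma 7. This subset is open, since replacing $g$ by $g'$ changes the residual by $\eta(g-g')$.

Let $\mathcal G$ be the intersection of these countably many sets. It is a dense $G_\delta$ by Baire's theorem. From now on $g\in\mathcal G$, so Lemma 6(b) gives $\mathcal E_0\subset\mathcal L$.

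### C. From stresses to forces

Stresses exert no net torque. The periodic images of the actuator supply it. Let
$$\mathcal E=\Big\{PF:F\in C_c^\infty(\mathcal O;\mathbb R^d),\ \int F=0\Big\}.$$

**Lemma 8.** $\mathcal E\subset\mathcal L$.

*Proof.* Let $e\in\mathcal E_0$. Write the flight from $u_0+\lambda e$ as $\lambda e+v(\lambda^2t)$. Then
$$\partial_sv+B(e)=\lambda^{-1}(\Delta e-L_ev)+\lambda^{-2}(\Delta v-B(v)+f).$$
By (3), $v$ stays bounded in $H^4$ on any fixed interval when $\lambda$ is large. Hence $v(s)=u_0-sB(e)+O(1/\lambda)$ in $L^2$. Lemma 6(c) gives $-sB(e)\in\mathcal C$ for all $s\ge0$. Recall that $B(e)=P(\Omega[e]e)$. The field $\Omega[e]e$ has mean zero and compact support in $\mathcal O$.

Center the coordinates at the center of $\mathcal O$. The *torque* of $F$ is the functional $J\mapsto\int F\cdot Jx$ on antisymmetric matrices. A test field in a ball with zero mean and zero torque is the divergence of a symmetric test matrix field in that ball [20]. So it suffices to show that the torques of the fields $-\Omega[e]e$, $e\in\mathcal E_0$, generate all torques as a convex cone.

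If they do not, there is $J\ne0$ with $\int Jx\cdot\Omega[e]e\ge0$ for all $e\in\mathcal E_0$. Take $F=\operatorname{div}R$. Put $O_\theta=\exp(\theta J)$, $F_\theta(x)=O_\theta F(O_\theta^{-1}x)$ and $e_\theta=PF_\theta\in\mathcal E_0$. Direct differentiation gives $\partial_\theta F_\theta=-\Omega[F_\theta]Jx-\nabla(F_\theta\cdot Jx)$. Therefore
$$\frac d{d\theta}\tfrac12\|e_\theta\|^2=\int Jx\cdot\Omega[e_\theta]e_\theta\ge0.$$
Since $d\le3$, $O_\theta$ is periodic, so $\|e_\theta\|$ is constant.

Let $G$ be the periodic Green function of $-\Delta$. With $q=\operatorname{div}F$, one has $\|PF\|^2=\|F\|^2-\langle q,G*q\rangle$. The even function $D=G\circ O_\theta-G$ thus satisfies
$$\iint q(x)D(x-x')q(x')\,dx\,dx'=0\qquad\text{for all }q=\operatorname{div}\operatorname{div}R.$$
By polarization, all fourth derivatives of $D$ vanish near the origin. By analyticity, $D$ is a polynomial on the connected set $\mathbb R^d\setminus(\mathbb Z^d\cup O_\theta^{-1}\mathbb Z^d)$. For small $\theta\ne0$ the two lattices differ, and $D$ is unbounded near any point that belongs to only one of them. This is a contradiction. ∎

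### D. Strokes

Let $F\in C_c^\infty(\mathcal O;\mathbb R^d)$ have mean zero. Let $e(s)$ be the smooth Euler solution with $e(0)=PF$, and let $\Phi_s$ be its flow map. A *stroke* is such a solution on an interval $[0,s_1]$ short enough that $\Phi_s(\operatorname{supp}F)\subset\mathcal O$ throughout.

Let $S_s$ be the propagator of $\partial_sv+L_{e(s)}v=0$. By (3), it is bounded on each $H\cap H^m$. Define the stroke's *reading* by
$$\ell(w)=\int_0^{s_1}Q(e(s),S_sw)\,ds.$$

Write $\Phi_*\alpha=(D\Phi^{-\top}\alpha)\circ\Phi^{-1}$ for the transport of a covector field. This operation maps gradients to gradients. The field $\alpha=\Phi_{s*}\alpha_0$ solves $\partial_s\alpha+\Omega[\alpha]e+\nabla(\alpha\cdot e)=0$. Consequently $e(s)=P\Phi_{s*}F\in\mathcal E$, which is Kelvin's theorem. In particular, $-e(s_1-s)$ is also a stroke. Its final propagator is $S_{s_1}^{-1}$ and its final flow map is $\Phi_{s_1}^{-1}$.

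Duhamel's formula shows that a solution of $\partial_sv+L_ev=PF'(s)$ satisfies
$$v(s)=P\Phi_{s*}\Big[v(0)+\int_0^s(\Phi_{s'}^{-1})_*\big(F'-\Omega[e]v\big)(s')\,ds'\Big]. \tag{10}$$
The matrix $\Omega[e(s')]$ is supported in $\Phi_{s'}(\operatorname{supp}F)$. Hence, for smooth $v\in H$,
$$S_sv-P\Phi_{s*}v\in PC_c^\infty(\mathcal O). \tag{11}$$
Let $z$ solve $\partial_sz+L_ez=\Delta e$ with $z(0)=0$. It has mean zero, so (10) with $F'=\Delta\Phi_{s*}F$ gives $z(s)\in\mathcal E$.

**Lemma 9.** For every stroke, $S_{s_1}$ is realizable through a flight of duration $s_1/\lambda$, with $\lambda$ arbitrarily large. Suppose it is performed within a chain of maneuvers of total cost at most $c\le1$, starting from the nominal state $w$. Then the increment of $Y$ over the flight equals a known number plus
$$2\ell(w)+O(c+\lambda^{-1/3}).$$
The implied constant depends only on the stroke, the tap and the level.

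*Proof.* Write the flight from $w+\lambda e(0)$ as $U(t)=\lambda e(\lambda t)+v(\lambda t)$. Then
$$\partial_sv+L_ev-\Delta e=\lambda^{-1}(\Delta v-B(v)+f),\qquad v(0)=w.$$
By (3), $v$ is bounded in $H^4$ on $[0,s_1]$, uniformly for large $\lambda$. The right side is then $O(1/\lambda)$ in $L^2$, so $v(s)=S_sw+z(s)+O(1/\lambda)$. Apply Lemma 6(c) with the translations $\lambda e(0)$ and $-\lambda e(s_1)-z(s_1)$, which lie in $\mathcal E$.

Over the flight,
$$\int Q(U,U)\,dt=\lambda\int_0^{s_1}Q(e,e)\,ds+2\int_0^{s_1}Q(e,z)\,ds+2\ell(w)+O(1/\lambda).$$
The first two terms are known. Since $\int\|U\|\,dt=O(1)$, estimate (5) shows that replacing $U$ by the true solution changes the integral by $O(c)$. The noise increment is at most $M(s_1/\lambda)^{1/3}$. Now use (2). ∎

**Lemma 10.** The group generated by the flow maps of strokes acts transitively on $\mathbb T$. This remains true if $\mathcal O$ is replaced by a smaller ball.

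*Proof.* Fix $x$, and suppose a vector $c\neq0$ is orthogonal to $e(x)$ for all $e\in\mathcal E$. Then the distribution $P(c\delta_x)$ is constant on $\mathcal O$. Away from $x$ it equals $\nabla(c\cdot\nabla G)(\cdot-x)$. This field is analytic on the connected set $\mathbb T\setminus\{x\}$ and unbounded near $x$, which is a contradiction.

So there are $d$ fields in $\mathcal E$ whose values at $x$ form a basis. Let $\Phi^i_s$ be their Euler flow maps. Small negative times correspond to strokes with the opposite initial field. The map $(s_1,\dots,s_d)\mapsto\Phi^1_{s_1}\circ\dots\circ\Phi^d_{s_d}(x)$ is a local diffeomorphism at zero. Every orbit is therefore open, and $\mathbb T$ is connected. ∎

**Proposition 11.** Every smooth field in $H$ belongs to $\mathcal L$.

*Proof.* Conjugating a translation by a stroke shows that $S_s\mathcal L\subset\mathcal L$. Let $\mathcal A$ be the space of smooth $\alpha$ with $P\alpha\in\mathcal L+PC_c^\infty(\mathcal O)$. It contains $C_c^\infty(\mathcal O)$.

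Let $\Phi$ be the flow map of a stroke, and let $\alpha\in\mathcal A$. Write $P\alpha=v+PF'$ with $v\in\mathcal L$. By Lemma 8, after adjusting $v$, the field $F'$ may be replaced by one of the same mean supported in the nonempty open set $\mathcal O\cap\Phi^{-1}(\mathcal O)$. Then (11) gives
$$P\Phi_*\alpha=P\Phi_*v+P\Phi_*F'\in\mathcal L+PC_c^\infty(\mathcal O).$$
So $\mathcal A$ is invariant under the group of Lemma 10. The images of $\mathcal O$ under this group cover $\mathbb T$. A partition of unity shows that $\mathcal A$ contains all smooth fields.

Finally, if $\alpha=v+PF'$ lies in $H$, then $F'$ has mean zero. Hence $\alpha\in\mathcal L$. ∎

### E. The readings determine the flow

**Proposition 12.** Let $w\in H$. Suppose that $\ell(Sw)=0$ for every reading $\ell$ and every finite product $S$ of stroke propagators, including the empty product. Then $w=0$.

*Proof.* Let $\mathcal W$ be the space of all such $w$. Initial segments of strokes are strokes, so $\mathcal W$ is invariant under every $S_s$.

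**Step 1: a second-order identity.** Differentiating $\ell(w)=0$ in $s_1$ at zero gives $Q(e',w)=0$ for all $e'\in\mathcal E$. Thus $\phi=P((\nabla^2\psi)e')$ is orthogonal to $\mathcal W$. For a stroke starting at $e\in\mathcal E$, differentiate $\langle\phi,S_sw\rangle=0$ at $s=0$. This gives
$$\int w\cdot(\nabla\phi+\nabla\phi^\top)e=0\qquad\text{for }w\in\mathcal W,\ e,e'\in\mathcal E. \tag{12}$$

**Step 2: local vanishing.** Let $k,\xi$ be orthogonal unit vectors, and let $a\in C_c^\infty(\mathcal O)$. Take
$$e=N^{-1}\operatorname{div}\big[a\sin(Nk\cdot x)(\xi\otimes k-k\otimes\xi)\big]=a\xi\cos(Nk\cdot x)+O(1/N),$$
$$e'=-N^{-1}\operatorname{div}\big[a\cos(Nk\cdot x)(\xi\otimes k-k\otimes\xi)\big]=a\xi\sin(Nk\cdot x)+O(1/N).$$
Both fields belong to $\mathcal E$.

For any test field $b$ in $\mathcal O$, one has $P(b\cos(Nk\cdot x))=\Pi_kb\cos(Nk\cdot x)+O(1/N)$ in $L^2$. Indeed, the transverse part is within $O(1/N)$ of a divergence-free field, and the longitudinal part is within $O(1/N)$ of a gradient. Since $P$ commutes with derivatives,
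$$N^{-1}(\nabla\phi+\nabla\phi^\top)e=a^2\cos^2(Nk\cdot x)\,(\xi\cdot\nabla^2\psi\,\xi)\,k+o(1)\quad\text{in }L^2.$$
Letting $N\to\infty$ in (12) gives
$$\int a^2\,(\xi\cdot\nabla^2\psi\,\xi)\,(k\cdot w)=0.$$

The function $a$ is arbitrary. Using a countable dense set of pairs, it follows that at almost every $x\in\mathcal O$, $(\xi\cdot\nabla^2\psi\,\xi)(k\cdot w)=0$ for all orthonormal $k,\xi$.

Suppose $w(x)\ne0$ at such a point. Every $\xi$ not parallel to $w(x)$ admits a $k\perp\xi$ with $k\cdot w(x)\ne0$. Hence $\nabla^2\psi(x)=0$. But $\Delta\psi=1$ on a ball $\mathcal O_1\subset\mathcal O$ where $\chi$ vanishes. So every element of $\mathcal W$ vanishes on $\mathcal O_1$.

**Step 3: propagation.** Use strokes associated with $\mathcal O_1$. Since $S_sw\in\mathcal W$ vanishes on $\mathcal O_1$, one has $\Omega[e]S_sw=0$. Formula (10), extended to $L^2$ data by density, gives $S_sw=P\Phi_{s*}w$.

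By induction, $P\Phi_*w\in\mathcal W$ for every $\Phi$ in the group of Lemma 10 for $\mathcal O_1$. Thus $\Phi_*w$ is a gradient on $\mathcal O_1$, and $w$ is curl-free on $\Phi^{-1}(\mathcal O_1)$. These sets cover $\mathbb T$. A curl-free field in $H$ is zero. ∎

### F. Proofs of the main statements

*Proof of Theorem 3.* Choose $\delta\in(0,\varepsilon/8)$ such that $\|\Xi(u)-\Xi(u')\|\le\varepsilon/4$ whenever $u,u'\in K_M$ and $\|u-u'\|\le\delta$. The set
$$\{u-u':u,u'\in K_M,\ \|u-u'\|\ge\delta\}$$
is compact and omits zero. By Proposition 12, there are $\theta>0$ and finitely many continuous functionals $\Lambda_i=\ell_i\circ S^{(i)}$ with $\max_i|\Lambda_i|>3\theta$ on this set.

Choose finitely many $w_j\in K_M$ such that every $u\in K_M$ has $\max_i|\Lambda_i(u-w_j)|\le\theta$ for some $j$. Choose smooth $e_j\in H$ within $\varepsilon/8$ of $\Xi(w_j)-w_j$.

The controller follows the four steps of Algorithm 1.

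1. For each $i$, it performs the strokes of $S^{(i)}$, then the stroke of $\ell_i$, and then all the reversed strokes in the opposite order. The nominal state returns to $u_0$. By Lemma 9, the samples of $Y$ give numbers $y_i$ with $|y_i-\Lambda_i(u_0)|\le\theta$, provided the cost is small and each $\lambda$ is large.
2. It selects a $j$ minimizing $\max_i|y_i-\Lambda_i(w_j)|$ and reports $\hat u=w_j$. The minimum is at most $2\theta$, so $\max_i|\Lambda_i(u_0-w_j)|\le3\theta$. Hence $\|u_0-w_j\|<\delta$.
3. It translates by $e_j$, using Proposition 11. The nominal state $u_0+e_j$ is within $\delta+\varepsilon/8+\varepsilon/4\le\varepsilon/2$ of $\Xi(u_0)$.
4. It sets $\eta=0$. The nominal path is kept constant until time $2T$.

The parameters are chosen in reverse order. First take $T<\varepsilon$ so small that the constant paths have cost at most $\varepsilon/4$ and gain at most 2. Next choose the finitely many translations, with durations at most $T/2$ and costs at most $\varepsilon/16$. Let $a$ be their largest gain. Finally choose the probe, with duration at most $T/2$, cost at most $\varepsilon/(16a)$, and the accuracy required in step 1.

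The total cost is at most $\varepsilon/2$, and (5) completes the proof. ∎

*Proof of Theorem 4.* Assume $\varepsilon\le1$. Choose a finite set $\mathcal F\subset H$ of smooth fields that approximates the range of $u^\star$ within $\varepsilon/4$. Enlarge $M$ so that $\|w\|_1+1\le M$ for all $w\in\mathcal F$.

Local strong existence, weak–strong uniqueness and parabolic smoothing [18] give $\tau_0>0$ with the following property. For each $\tau\le\tau_0$ there is $M'\ge M$ such that, if $s$ is a restart time, $\|u(s)\|_1\le M$, $\tau/2\le t-s\le\tau$ and $\eta=0$ on $[s,t]$, then $u(t)\in K_{M'}$. The energy equality holds on $[s,t]$, so $t$ is also a restart time.

Fix a small $\tau\le\tau_0$, and put $t_n=n\tau$ and $\varepsilon'=\varepsilon\tau/16$. Apply no input before $t_1$. At each $t_n$ with $n\ge1$, choose $w_n\in\mathcal F$ within $\varepsilon/4$ of $u^\star(t_n)$. Run the controller of Theorem 3 with level $M'$, accuracy $\varepsilon'$ and $\Xi\equiv w_n$, and then coast until $t_{n+1}$. Only finitely many inputs occur, so $\eta$ is uniformly bounded.

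I claim that each $t_n$ is a restart time with $u(t_n)\in K_{M'}$. This holds for $n=1$. Assume it for $n$. Theorem 3 gives $\|u-w_n\|\le\varepsilon'$ on a nondegenerate subinterval of $[t_n,t_n+2\varepsilon']$, from whose start $\eta=0$. Choose a restart time $s$ in that subinterval. Applying (4) with $U\equiv w_n$ gives
$$\sup_{[s,t_{n+1}]}\|u-w_n\|\le C\tau,\qquad\int_s^{t_{n+1}}\|\nabla(u-w_n)\|^2\le C\tau^2, \tag{13}$$
where $C$ depends only on $\mathcal F$ and $M$.

For small $\tau$, there is therefore a restart time $s'\in[t_n+\tau/4,t_n+\tau/2]$ with $\|u(s')-w_n\|_1\le1$. Then $\|u(s')\|_1\le M$, and the smoothing property proves the claim for $n+1$.

By (13) and the uniform continuity of $u^\star$, the tracking error is at most $\varepsilon$ on every $[t_n+2\varepsilon',t_{n+1}]$ when $\tau$ is small. Within any unit interval, the remaining times have measure at most $\tau+2\varepsilon'(2+1/\tau)$. This is at most $\varepsilon$ once $\tau\le\varepsilon/2$. ∎

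*Proof of Proposition 5.* Choose a smooth $\phi\in H$ with $\|\phi\|=1$ and support disjoint from $\overline{\mathcal O}$. Take $f=a\phi$ with $a=M/\|\phi\|_4$. Suppose $\|u\|\le\varepsilon_0$ on a unit interval. Testing (1) against $\phi$ removes the control and gives
$$a\le2\varepsilon_0+\varepsilon_0^2\|\nabla\phi\|_\infty+\nu\varepsilon_0\|\Delta\phi\|.$$
This fails for small $\varepsilon_0$. ∎
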